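\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\begin{document}
\title{A Short Error Analysis of a Multigrid Method for Nonlinear
Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of H.~Xie's theorem that the multilevel correction
method for nonlinear eigenvalue problems attains the accuracy of the finite
element method on the finest mesh, provided the coarsest mesh is fine enough.
The hypotheses are those used in the original proof: Galerkin error estimates,
a Lipschitz-type bound on the nonlinearity, a bounded gain of accuracy per
refinement, and stable, sufficiently accurate linear solves. We show that the
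bound for the eigenvalue and the $L^2$ error passes from each level to the
next with constant one. A single induction, based on one error equation, then
covers both the fixed-point and the Newton correction. It replaces two
one-step theorems and the summation of a recurrence over the levels.
\end{abstract}

\section{Introduction}
Models such as the Gross--Pitaevskii and Kohn--Sham equations lead to
eigenvalue problems in which the operator depends on the eigenfunction. Error
estimates for finite element approximations of such problems can be found in
Canc\`es, Chakir and Maday \cite{CCM} and Chen, He and Zhou \cite{CHZ}. On a
fine mesh, however, the discrete problem is expensive to solve.

The multilevel correction method of Lin and Xie \cite{LinXie}, which develops
the two-grid method of Xu and Zhou \cite{XuZhou}, avoids eigenvalue solves on
fine meshes. Xie \cite{Xie} extended it to nonlinear problems. On each new mesh
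one (1) solves a linear boundary value problem, obtained by a fixed-point or a
Newton linearization, and (2) solves the nonlinear eigenvalue problem on the
coarsest space enriched by the function just computed. The main result
\cite[Theorem 5.1]{Xie} bounds the distance from the output to the finite
element eigenpair, even in $H^1$, by a quantity of the order of the $L^2$
discretization error bound.

The proof in \cite{Xie} starts from two one-step theorems, one for each
linearization, with three estimates apiece. It then goes down through all
levels, alternating between the $H^1$ and $L^2$ errors, sums the resulting
series, and obtains the $L^2$ and eigenvalue estimate last. Xie and Xie
\cite{XieXie} follow this route for the Gross--Pitaevskii equation. Jia, Xie,
Xie and Xu \cite{JXXX} analyze a variant by a contraction estimate and a
geometric series. Their $L^2$ and eigenvalue bound contains the duality factor
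of the coarsest space in place of the finest, so it does not give the estimate
of \cite{Xie}.

The purpose of this paper is to show that the estimate obtained last in
\cite{Xie,XieXie} reproduces itself, and that no other information has to pass
between levels. If the algebraic error in the eigenvalue and in $L^2$ is below
the discretization error bound on one level, it can be absorbed into that
bound. The next step is then no harder than a two-grid step, and it restores
the same inequality. The $H^1$ estimate appears on the way, and there is no
recurrence to solve. We also write the two linearizations as one equation with
a coefficient $q_k$, so that the argument is given only once.

The simplification lies in the structure of the proof; its ingredients are
known. Subtracting the linear problem from the discrete eigenvalue problem, and
regarding step (2) as a subspace approximation, come from
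\cite{XuZhou,LinXie,Xie}. Keeping the algebraic error below the discretization
error is the classical principle of nested iteration
\cite{BankDupont,Hackbusch}. Xie, Xu and Yue \cite{XXY} use a norm on
eigenpairs and an induction over levels for a different scheme, a full Newton
method without step (2), where they rely on a quadratic remainder. Our proof
uses only the hypotheses of the theorem and quotes no result from these works.

The paper is organized as follows. Section 2 fixes the notation and the
assumptions. Section 3 describes the correction step. The multigrid scheme and
its error estimate are given in Section 4, and its cost is recalled in
Section 5. The final section contains some comments.

\section{Finite element discretization and assumptions}
Let $\Omega\subset\mathbb R^d$ $(d=2,3)$ be a bounded domain and
$V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ for the $L^2$ inner product,
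$\|\cdot\|_0\le\|\cdot\|_1$ for the $L^2$ and $H^1$ norms, and $f(w)$ for the
nonlinear term $f(x,w)$. The eigenvalue problem on a subspace $W\subseteq V$
reads:

Find $U_W=(\lambda_W,u_W)\in\mathbb R\times W$ such that $\|u_W\|_0=1$ and
\begin{equation}\label{evp}
(\nabla u_W,\nabla v)+(f(u_W),v)=\lambda_W(u_W,v),\qquad\forall v\in W.
\end{equation}
Fix a solution $U=(\lambda,u)$ for $W=V$. For a discrete space $W$, the symbol
$U_W$ denotes the solution that approximates $U$. As in \cite{Xie}, its
existence and selection are part of Assumptions A1 and A2 below. Pairs are
measured in the norm
\[
\|(\mu,w)\|_*:=|\mu|+\|w\|_0 .
\]

Let $V_H\subseteq V_1\subset\cdots\subset V_n\subset V$ be linear finite element
spaces, where $V_{k+1}$ arises from $V_k$ by regular refinement with a fixed
index $\beta>1$. Set
\[
\bar U_k=(\bar\lambda_k,\bar u_k):=U_{V_k},\qquad
\delta_k:=\inf_{v\in V_k}\|u-v\|_1 .
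\]
The following assumptions are those of \cite[Section 2]{Xie}. They involve a
duality factor $\eta_a(W)$, which does not increase when $W$ is enlarged and
which tends to zero with the mesh size. In an induction the constants must be
seen not to grow. We therefore fix one number $c\ge1$, independent of the mesh
sizes and of $n$, that bounds the constants in all the hypotheses.

\medskip\noindent{\bf Assumption A1}: For every $k$,
\[
\|u-\bar u_k\|_1\le c\,\delta_k,\qquad
\|U-\bar U_k\|_*\le c\,\eta_a(V_k)\|u-\bar u_k\|_1 .
\]
{\bf Assumption A2}: For every $k$ and every space $W$ with
$V_H\subseteq W\subseteq V_k$,
\[
\|\bar u_k-u_W\|_1\le c\inf_{v\in W}\|\bar u_k-v\|_1,\qquad
\|\bar U_k-U_W\|_*\le c\,\eta_a(W)\|\bar u_k-u_W\|_1 .
\]
{\bf Assumption B} (for fixed-point steps): For all $w,z,v\in V$,
\[
|(f(w)-f(z),v)|\le c\,\|w-z\|_0\|v\|_1 .
\]
{\bf Assumption C} (for Newton steps): For all $w,z,v\in V$,
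\[
|(f(w)-f(z)-f_u(z)(w-z),v)|\le c\,\|w-z\|_0\|v\|_1 .
\]

The accuracy sought on level $k$ is
\[
\rho_k:=\eta_a(V_k)\,\delta_k .
\]
The nestedness of the spaces and Assumption A1 give
\begin{equation}\label{disc}
\rho_{k+1}\le\rho_k,\qquad \|U-\bar U_k\|_*\le c^2\rho_k .
\end{equation}
We also assume that one refinement gains at most a factor of order $\beta^2$:
\begin{equation}\label{mesh}
\rho_k\le c\,\beta^2\rho_{k+1}.
\end{equation}
This relation is used in the proof of \cite[Theorem 5.1]{Xie}, although only
$\delta_k\approx\beta\delta_{k+1}$ is listed there. The companion relation
$\eta_a(V_k)\approx\beta\eta_a(V_{k+1})$ is stated in \cite[(4.2)]{XieXie}.
Remark \ref{necessary} shows that the conclusion of the theorem itself forces
(\ref{mesh}) on fine levels.

\section{One correction step for both linearizations}
Let $U_k=(\lambda_k,u_k)\in\mathbb R\times V_k$ with $\|u_k\|_0=1$ be given.
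We replace $f(w)$ by the affine function $f(u_k)+q_k(w-u_k)$, where
\[
q_k=0\quad\text{(fixed-point step)}\qquad\text{or}\qquad
q_k=f_u(u_k)\quad\text{(Newton step)}.
\]

\begin{algorithm}\label{step}
One Correction Step
\begin{enumerate}
\item Let $\widehat u_{k+1}\in V_{k+1}$ satisfy, for all $v\in V_{k+1}$,
\begin{equation}\label{lin}
(\nabla\widehat u_{k+1},\nabla v)
+\big(f(u_k)+q_k(\widehat u_{k+1}-u_k),v\big)=\lambda_k(u_k,v).
\end{equation}
Use a linear multigrid solver to compute $\widetilde u_{k+1}\in V_{k+1}$ with
\begin{equation}\label{tol}
\|\widehat u_{k+1}-\widetilde u_{k+1}\|_1\le c\,\rho_k .
\end{equation}
\item Solve (\ref{evp}) on $W=V_H+\operatorname{span}\{\widetilde u_{k+1}\}$
and return $U_{k+1}:=U_W$.
\end{enumerate}
\end{algorithm}

For $q_k=0$ this is Algorithm 3.1 of \cite{Xie}. For $q_k=f_u(u_k)$ it is
Algorithm 4.1 of \cite{Xie}, which is written there for the increment
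$\widehat u_{k+1}-u_k$. The latter algorithm is printed with the tolerance
$C\delta_{k+1}$ but analyzed with (\ref{tol}). We follow the analysis, since
the printed tolerance does not suffice (Remark \ref{necessary}).

The bilinear form of (\ref{lin}) and the remainder of the linearization are
\[
a_k(w,v):=(\nabla w,\nabla v)+(q_kw,v),\qquad
r_k(w):=f(w)-f(u_k)-q_k(w-u_k).
\]
In this notation the hypotheses for the two steps take the same form:
\begin{align}
|(r_k(w),v)|&\le c\,\|w-u_k\|_0\|v\|_1,&&\forall w,v\in V,\label{rem}\\
\|w\|_1&\le c\sup_{0\ne v\in V_{k+1}}\frac{a_k(w,v)}{\|v\|_1},
&&\forall w\in V_{k+1}.\label{stab}
\end{align}
For a fixed-point step, (\ref{rem}) is Assumption B, and (\ref{stab}) follows
from the Poincar\'e inequality on taking $v=w$. For a Newton step, (\ref{rem})
is Assumption C, and (\ref{stab}) is assumed, as it is in
\cite[Section 4]{Xie}. By (\ref{stab}), problem (\ref{lin}) has a unique
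solution.

\section{Multigrid scheme and its error estimate}
The multigrid scheme performs one correction per level. The type of the step
may change from level to level.

\begin{algorithm}\label{mg}
Multigrid Scheme
\begin{enumerate}
\item Solve (\ref{evp}) on $V_1$ and set $U_1:=\bar U_1$.
\item For $k=1,\dots,n-1$, compute $U_{k+1}$ from $U_k$ by Algorithm
\ref{step}.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{main}
Suppose that Assumptions A1, A2 and relation (\ref{mesh}) hold, together with
Assumption B if fixed-point steps are used, and Assumption C and (\ref{stab})
if Newton steps are used. Put $\Lambda:=|\lambda|+c^2\|u\|_1+c$ and
$K:=4c^5\Lambda$. If
\begin{equation}\label{small}
cK\beta^2\eta_a(V_H)\le1,
\end{equation}
then the iterates of Algorithm \ref{mg} satisfy, for $k=1,\dots,n$,
\begin{align}
\|\bar u_k-u_k\|_1&\le K\beta^2\,\eta_a(V_k)\delta_k,\label{strong}\\
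|\bar\lambda_k-\lambda_k|+\|\bar u_k-u_k\|_0&\le\eta_a(V_k)\delta_k.
\label{weak}
\end{align}
\end{theorem}

\begin{proof}
For $k=1$ both errors vanish. We assume (\ref{weak}) on level $k$ and prove
both estimates on level $k+1$. By (\ref{disc}) and (\ref{weak}),
\begin{equation}\label{data}
\|\bar U_{k+1}-U_k\|_*
\le\|\bar U_{k+1}-U\|_*+\|U-\bar U_k\|_*+\rho_k\le3c^2\rho_k .
\end{equation}
Subtracting (\ref{lin}) from (\ref{evp}) on $V_{k+1}$ gives, for
$v\in V_{k+1}$,
\begin{equation}\label{erreq}
a_k(\bar u_{k+1}-\widehat u_{k+1},v)
=\big(\bar\lambda_{k+1}(\bar u_{k+1}-u_k)
+(\bar\lambda_{k+1}-\lambda_k)u_k-r_k(\bar u_{k+1}),\,v\big).
\end{equation}
Since $\eta_a(V_H)\le1$ by (\ref{small}) and $\delta_{k+1}\le\|u\|_1$,
(\ref{disc}) yields $|\bar\lambda_{k+1}|+c\le\Lambda$. Hence, by (\ref{rem}),
(\ref{data}) and $\|u_k\|_0=1$, the right-hand side of (\ref{erreq}) is at most
$3c^2\Lambda\rho_k\|v\|_1$. Now (\ref{stab}) and (\ref{tol}) give
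\[
\|\bar u_{k+1}-\widetilde u_{k+1}\|_1\le3c^3\Lambda\rho_k+c\rho_k
\le4c^3\Lambda\rho_k .
\]
The space $W$ in Algorithm \ref{step} contains $\widetilde u_{k+1}$ and $V_H$.
Therefore Assumption A2, (\ref{mesh}) and (\ref{small}) imply
\begin{align*}
\|\bar u_{k+1}-u_{k+1}\|_1&\le4c^4\Lambda\rho_k\le K\beta^2\rho_{k+1},\\
\|\bar U_{k+1}-U_{k+1}\|_*&\le c\,\eta_a(V_H)\,K\beta^2\rho_{k+1}
\le\rho_{k+1}.\qedhere
\end{align*}
\end{proof}

\begin{remark}
For $k=n$, (\ref{strong}) and (\ref{weak}) are the two assertions of
\cite[Theorem 5.1]{Xie}, with explicit constants. The condition on the coarsest
space is printed there as $C\beta\eta_a^2(V_H)<1$ with an unspecified
mesh-independent constant $C$. Since $\beta$ is fixed, the choice
$C=c^2K^2\beta^3$ gives (\ref{small}). The form (\ref{small}) is also the one
required by the series in the original proof, and the one stated in
\cite[Theorem 4.1]{XieXie}.
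\end{remark}

\begin{corollary}
With the hypotheses of Theorem \ref{main}, including (\ref{small}),
\[
\|u-u_n\|_1\le(c+1)\delta_n,\qquad
|\lambda-\lambda_n|+\|u-u_n\|_0\le(c^2+1)\eta_a(V_n)\delta_n .
\]
\end{corollary}

\begin{proof}
By (\ref{small}), the right-hand side of (\ref{strong}) is at most $\delta_k$.
Now apply the triangle inequality with Assumption A1 and (\ref{weak}).
\end{proof}

This completes the error analysis. The two remarks below concern the
hypotheses and are not used in the proofs.

\begin{remark}\label{necessary}
Conditions (\ref{mesh}) and (\ref{tol}) were taken from the proofs in
\cite{Xie} rather than from its statements. We show that they cannot be
avoided. Fix $V_H$ and refine indefinitely, with $0<\delta_n\to0$. Keep
Assumptions A1, A2, (\ref{rem}) and (\ref{stab}), drop (\ref{mesh}), and allow
a solver error $\tau_n\to0$ on level $n$. Suppose that, for some constant $M$,
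every run that meets these tolerances satisfies
\[
\|\bar u_n-u_n\|_1\le M\beta^2\rho_n,\qquad
\|\bar U_n-U_n\|_*\le M\rho_n\qquad\text{for all }n.
\]
For large $n$ take $\widetilde u_n=\widehat u_n+z_n$, where $z_n\in V_n$ has
$\|z_n\|_1=\tau_n$ and is $H^1$-orthogonal to $V_H$, $\widehat u_n$ and
$\bar u_n$. Write $u_n=v_n+t_n\widetilde u_n$ with $v_n\in V_H$. By
orthogonality,
\[
|t_n|\tau_n\le\|\bar u_n-u_n\|_1\le M\beta^2\rho_n .
\]
We have $u_n\to u$ in $V$ and $\|\bar U_n-U_{n-1}\|_*\to0$. By (\ref{erreq}),
(\ref{rem}) and (\ref{stab}), also $\widetilde u_n\to u$ in $V$. In the
quotient $V/V_H$ we have $u_n=t_n\widetilde u_n$ and $u\ne0$, so $t_n\to1$.
Thus $\tau_n\le2M\beta^2\rho_n$ for large $n$. For $\tau_n=c\rho_{n-1}$ this is
(\ref{mesh}), up to the value of the constant. For $\tau_n=c\delta_n$ it
contradicts $\eta_a(V_n)\to0$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{main} applies to any $q_k$ satisfying (\ref{rem})
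and (\ref{stab}), and it uses (\ref{rem}) only for $w=\bar u_{k+1}$. Taking
$v=0$ in the infima of Assumptions A1 and A2 shows that all $\bar u_k$ and
$u_k$ lie in a ball of $V$ whose radius depends only on $\|u\|_1$ and the
constants of those two assumptions. So Assumptions B and C are needed only on
that ball.

This matters for the Gross--Pitaevskii term $f(w)=Pw+\zeta w^3$, with
$0\le P\in L^\infty(\Omega)$ and $\zeta>0$, which satisfies neither B nor C on
all of $V$. Let $q_k$ be $0$, $P+3\zeta u_k^2$ or $P+\zeta u_k^2$; the last
choice gives the correction step of Xie, Xu and Zhang \cite{XXZ}. Then
$q_k\ge0$, so (\ref{stab}) holds. Moreover,
$|r_k(w)|\le C(1+w^2+u_k^2)|w-u_k|$ pointwise, with $C$ depending only on $P$
and $\zeta$. As in \cite{XieXie}, H\"older's inequality with exponents $3,2,6$
and the embedding $V\subset L^6(\Omega)$ give (\ref{rem}) on the ball. After
enlarging $c$, the estimates (\ref{strong}) and (\ref{weak}) therefore hold for
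all three steps under Assumptions A1, A2, (\ref{mesh}) and (\ref{small}).
\end{remark}

\section{Work estimate}
For completeness we recall the operation count of \cite[Theorem 6.1]{Xie}, for
which we claim no simplification. Let $N_k=\dim V_k$, so that
$N_k\approx\beta^{-d(n-k)}N_n$.

\begin{theorem}
Suppose that the initial eigenvalue problem costs $\mathcal O(M_1)$ and that
the linear solve on $V_k$ costs $\mathcal O(N_k)$. Suppose that each small
eigenvalue problem costs $\mathcal O(M_H)$ apart from at most $\varpi$ matrix
assemblies, each of cost $\mathcal O(N_k)$ and shared equally by $m$ computing
nodes. Then the work of Algorithm \ref{mg} on each node is
\[
\mathcal O\Big(\big(1+\tfrac{\varpi}{m}\big)N_n+M_H\log N_n+M_1\Big).
\]
\end{theorem}

\begin{proof}
Level $k\ge2$ costs $\mathcal O((1+\varpi/m)N_k+M_H)$. Add these costs, using
$\sum_{k\le n}N_k=\mathcal O(N_n)$ and $n-1=\mathcal O(\log N_n)$.
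\end{proof}

\section{Concluding remarks}
Under the hypotheses of Theorem \ref{main}, the accuracy of the multigrid
scheme comes down to one fact: a correction step preserves the inequality
$\|\bar U_k-U_k\|_*\le\rho_k$. The linear problem converts this bound into an
$H^1$ bound at the price of a fixed factor, and the small eigenvalue problem
recovers that factor through $\eta_a(V_H)$. The linear solver enters only
through (\ref{tol}), and the linearization only through (\ref{rem}) and
(\ref{stab}). Assumptions A1 and A2 concern the discretization alone. They are
hypotheses here, as in \cite{Xie}, and have to be checked for each particular
model.

\end{document}
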